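# The best sample median: second order minimax tie-breaking on shrinking neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** For even sample size $n$, every point between the two central order statistics is a sample median. We determine, up to $o(n^{-1/2})$, the smallest maximal value of $n\,$MSE on shrinking gross error neighborhoods that a data-dependent choice of this point can reach. The $n^{-1/2}$-coefficient is given by the value of a Gaussian game. It is strictly smaller than that of the usual midpoint, for every radius and every central distribution in our setup. In the ideal model it is explicit, and the right choice is worth about $0.96\sqrt n$ Gaussian observations. For symmetric models we give a simple, nearly optimal rule, and one rule that beats the midpoint at all radii at once.

## 1 Motivation/introduction

### 1.1 Even sample sizes as starting point

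Ruckdeschel (2010a) expands the maximal mean squared error (MSE) of the sample median on thinned out, shrinking contamination neighborhoods. For $n=2m$ he compares several variants, among them $X_{[m:n]}$, $X_{[m+1:n]}$, a coin toss between the two, and their midpoint $\bar M_n$. In the ideal model their values of $n\,$MSE differ at order $1/n$, and at the normal the midpoint wins.

These are four of infinitely many sample medians, which raises a question: *which sample median is the best one?*

All sample medians minimize $\sum_i|X_i-t|$, and they share their influence curve, asymptotic bias and breakdown point. One might therefore expect the answer to matter only at order $1/n$. It matters at order $n^{-1/2}$.

### 1.2 Description of the main result and discussion

Let $f_0$ be the ideal density at its median, $\sigma=1/(2f_0)$, and let $R_n(S_n,r)$ be the maximal value of $n\,$MSE at contamination radius $r/\sqrt n$. We prove that

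$$
\inf_{S_n\text{ sample median}}R_n(S_n,r)=\sigma^2(1+r^2)+\frac1{\sqrt n}\Big(2\sigma^2r(1+r^2)-\frac{\Gamma(r)}{f_0}\Big)+o(n^{-1/2}),\tag{1.1}
$$

where $\Gamma(r)$ is the value of the game (2.3). The infimum includes randomized and non-equivariant choices. The midpoint never attains this expansion. For symmetric models it corresponds to replacing $\Gamma(r)$ by $0$.

At the standard normal without contamination we obtain:

| choice in the median interval | $n\,$MSE up to $o(n^{-1/2})$ |
|---|---|
| midpoint or either endpoint | $\pi/2$ |
| limit of the $L_p$-estimator as $p\downarrow1$ | $\pi/2-1.327/\sqrt n$ |
| point closest to the sample mean (optimal) | $\pi/2-1.511/\sqrt n$ |

The effect of parity on the MSE of the median has been studied by Hodges and Lehmann (1967), Cabrera et al. (1994), Mudholkar and Hutson (1997) and Huang (1999). These papers concern fixed weights, and the effect on the median amounts to a bounded number of observations. Larger gains are known for estimators that leave the median interval (Reiss, 1980).

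A data-dependent choice inside the interval, the second one in the table, goes back to Jackson (1921). It has been taken up by Tsang and Pereira (2017) and Aronow and Lee (2018) as a way to define the median uniquely. We know of no risk expansion for it, and of no optimality result among all sample medians. Second order robust optimality among M-estimators is treated in Ruckdeschel (2010b).

### 1.3 Setup

We use the model of Ruckdeschel (2010a), with less smoothness. The ideal error distribution $F$ has finite Fisher information $\mathcal I=\mathrm E\Lambda^2$, where $\Lambda=-f'/f$. In particular, its density $f$ is bounded and uniformly continuous. We assume that

$$
F(0)=\tfrac12,\qquad f_0=f(0)>0,\qquad f_1=f'(0)\text{ exists},\qquad \int|x|^\delta\,dF<\infty\ \text{ for some }\delta>0 .
$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the product and norm of $L_2(F)$. The influence curve of the median is $\psi=\sigma\,\mathrm{sign}$, and $\langle\psi,\Lambda\rangle=1$.

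The observations are

$$X_i=\theta+(1-U_i)X_i^{\rm id}+U_iX_i^{\rm di},\qquad i\le n=2m .$$

The $X_i^{\rm id}$ are i.i.d. $F$, the $U_i$ are i.i.d. $\mathrm{Bin}(1,r/\sqrt n)$, the vector $X^{\rm di}$ has an arbitrary law, and the three vectors are independent. The neighborhood is thinned out by conditioning on $K=\sum U_i\le\varepsilon n$, for a fixed $\varepsilon\in(0,1/2)$.

A *sample median* is any estimator, possibly randomized, with $X_{[m:n]}\le S_n\le X_{[m+1:n]}$. Its risk $R_n(S_n,r)$ is the supremum of $n\,\mathrm E(S_n-\theta)^2$ over $\theta$ and the law of $X^{\rm di}$. We abbreviate

$$A_n(r)=\sigma^2(1+r^2)\big(1+2r/\sqrt n\big).$$

Limits are taken for fixed $r\ge0$ as $n\to\infty$ through even values.

### 1.4 Organization of the paper

Section 2 introduces tie-breaking rules and the limiting game. Section 3 contains the main result, Theorem 3.1, and its ramifications. Section 4 evaluates the constants at the normal. All proofs are in the appendix.

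## 2 Tie-breaking rules

### 2.1 Where the gain comes from

Put $Y_n=\sqrt n(\bar M_n-\theta)$ and $\Delta_n=n(X_{[m+1:n]}-X_{[m:n]})$. Every sample median has the form $S_n=\bar M_n-s_n\Delta_n/(2n)$ with $|s_n|\le1$, and

$$
n(S_n-\theta)^2=Y_n^2-\frac{\Delta_nY_ns_n}{\sqrt n}+\frac{\Delta_n^2s_n^2}{4n}.\tag{2.1}
$$

So we gain at order $n^{-1/2}$ if $s_n$ guesses the sign of the error $Y_n$ better than chance. The shape of the sample carries such information. The contamination, however, can distort that shape without reducing the bias of the median.

### 2.2 A Gaussian game

Let $Z(\chi)$, $\chi\in L_2(F)$, be the centered Gaussian process with covariance $\mathrm{Cov}_F$. Let $\mathcal H$ be the set of nondecreasing $H:\mathbb R\to[0,1]$ with $H(0)\in\{0,1\}$. We put $e=1$ if $H(0)=0$ (contamination on the right), and $e=-1$ otherwise. Define

$$
Y=Z(\psi)+er\sigma,\qquad V(x)=Z(1_{(-\infty,x]})+r\big(H(x)-F(x)\big)+f(x)Y.\tag{2.2}
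$$

Here $Y$ stands for the error of the median and $V$ for the empirical process recentered at the median.

**Definition 2.1.** A *rule* $s(V)$ is a Borel function, with values in $[-1,1]$, of a sequence $(\int V\,d\mu_l)_{l\ge1}$. The $\mu_l$ are finite signed measures on $\mathbb R\setminus\{0\}$. The function must be almost surely continuous at this sequence, in the product topology, for each $H\in\mathcal H$. We set

$$
g(s,r)=\inf_{H\in\mathcal H}\mathrm E\big[Ys(V)+f_1Y^3\big],\qquad \Gamma(r)=\sup_s g(s,r).\tag{2.3}
$$

A rule defines a translation equivariant sample median $S_n^s$ by $s_n=s(V_n)$. Here, with $\hat F_n$ the empirical distribution function,

$$
V_n(x)=\sqrt n\int_0^1\big[\hat F_n(\bar M_n+x+un^{-1/4})-F(x+un^{-1/4})\big]\,du .
$$

The averaging over $u$ prevents the contamination from exploiting the atoms of the $\mu_l$.

## 3 Second order asymptotics for the best sample median

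### 3.1 Main theorem

**Theorem 3.1.** *In the setup of Section 1.3, the following holds for every $r\ge0$.*

**(a)** *Each rule $s$ satisfies*
$$R_n(S_n^s,r)\le A_n(r)-\frac{g(s,r)}{f_0\sqrt n}+o(n^{-1/2}).$$
*For the midpoint, $s=0$, equality holds, and $g(0,r)=-|f_1|\sigma^3r(r^2+3)$.*

**(b)** *With the infimum taken over all sample medians,*
$$\inf_{S_n}R_n(S_n,r)=A_n(r)-\frac{\Gamma(r)}{f_0\sqrt n}+o(n^{-1/2}).$$

**(c)** $\Gamma(r)>g(0,r)$*. Thus the midpoint is not second order minimax.*

**(d)** *In the ideal model,* $\Gamma(0)=\sqrt{\tfrac2\pi\,(\sigma^2-1/\mathcal I)}$.

**Remark 3.2.** (a) The constant rules $s=0,\pm1$ give the $n^{-1/2}$-terms of Ruckdeschel (2010a, Props. 3.4, 3.5).

(b) By (b) and (c), the midpoint needs of order $\sqrt n$ more observations to match the best sample median at the same $r$. For odd sample size there is no choice to make, and the median has the $n^{-1/2}$-term of the midpoint (ibid., Thm. 3.2, under the assumptions there). So the step from $2m$ to $2m+1$ costs the best median the equivalent of order $\sqrt n$ observations.

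(c) The same paper asks how Bahadur–Kiefer representations account for the missing $n^{-1/2}$-term in the ideal model. Their leading remainder term cannot do so by itself. It has order $n^{-3/4}$ and is common to all sample medians, whose $n^{-1/2}$-terms differ.

### 3.2 Ramifications

**Corollary 3.3.** *Let $F=\mathcal N(0,1)$ and $r=0$. For each even $n$, the point of the median interval closest to the sample mean is the best equivariant sample median. Its risk is*
$$\frac\pi2-\sqrt{\frac{2\pi-4}{n}}+o(n^{-1/2}).$$

Jackson's median $J_n$ uses no knowledge of $F$. It is the root, in the median interval, of $\sum_i\chi_J(X_i-t)=0$, where $\chi_J(x)=\mathrm{sign}(x)\log|x|$.

**Proposition 3.4.** *Let $F$ be symmetric and $w_J=\langle\chi_J,\Lambda\rangle\psi-\chi_J$. Then*
$$R_n(J_n,0)=\sigma^2-\sqrt{\frac2\pi}\,\frac{\langle\psi,w_J\rangle}{\|w_J\|\,f_0\sqrt n}+o(n^{-1/2}),$$
*and $\langle\psi,w_J\rangle>0$ if $f$ is log-concave. For $r>0$, however,*
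$$R_n(J_n,r)\ge R_n(\bar M_n,r)+\frac{r\sigma+o(1)}{f_0\sqrt n}.$$

To keep the gain under contamination, we let the first order optimally robust score of Hampel type (Rieder, 1994, Thm. 5.5.7) break the tie. Let $F$ be symmetric, with $f>0$ and $\Lambda$ continuous and nondecreasing. For $r>0$ define $c$, $b$ and $\chi_r$ by

$$\mathrm E(|\Lambda|-c)_+=r^2c,\qquad \chi_r=b\max\{-1,\min(\Lambda/c,1)\},\qquad\langle\chi_r,\Lambda\rangle=1 .$$

Put

$$
T_n=\begin{cases}X_{[m:n]}&\text{if }\sum_i\chi_r(X_i-\bar M_n)<0,\\ X_{[m+1:n]}&\text{otherwise.}\end{cases}
$$

With $\tau=\|\psi-\chi_r\|$, $\beta=r(b-\sigma)$ and $\lambda=\|\chi_r-\Lambda/\mathcal I\|/(rb)$, let

$$p(z)=2\Big(\tau+\frac{rb\beta}{\tau}\Big)\varphi(z/\tau)+r\sigma\big(2\Phi(z/\tau)-1\big),$$

$$q(z)=rb\big((1+\lambda^2)\tanh z-z\big)-\beta z/\lambda^2 .$$

Finally, for $G\sim\mathcal N(0,1)$, put $\gamma^2=\mathrm E\,q(\lambda^2+\lambda G)^2$ and $\omega^2=\tau^2-\beta^2/\lambda^2$.

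**Proposition 3.5.** *In this situation,*
$$\Gamma_-(r):=\min\{p(-\beta),p(r\sigma)\}\ \le\ \Gamma(r)\ \le\ \Gamma_+(r):=\mathrm E|\gamma+\omega G|,$$
*and $R_n(T_n,r)\le A_n(r)-\Gamma_-(r)/(f_0\sqrt n)+o(n^{-1/2})$. If $\Lambda'(0)$ exists and is positive, then*
$$\Gamma_-(r)\sim\Gamma(r)\sim\Gamma_+(r)\sim\frac1r\sqrt{\frac{2}{3\pi\Lambda'(0)}}\qquad(r\to\infty).$$

The rule $T_n$ depends on $r$. A gain of the same order in $r$ is possible without knowing the radius.

**Theorem 3.6.** *Let $F$ be symmetric with $f(x)=f_0+O(x^2)$. There are a constant $c_F>0$ and one sequence of equivariant sample medians $S_n^*$ such that, for every $r\ge0$,*
$$R_n(S_n^*,r)\le R_n(\bar M_n,r)-\frac{c_F}{(1+r)\sqrt n}+o(n^{-1/2}).$$

## 4 Illustration of the results

### 4.1 Numerical values

For $F=\mathcal N(0,1)$, the formulas above give the following rounded values. The column $r=0$ is from Corollary 3.3.

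| $r$ | 0 | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|---|
| clipping height $c$ | $\infty$ | 1.948 | 1.339 | 0.862 | 0.436 |
| $n^{-1/2}$-coefficient of the midpoint | 0 | 0.32 | 0.83 | 1.96 | 6.28 |
| guaranteed reduction, $\Gamma_-/f_0$ | 1.51 | 1.46 | 1.34 | 1.14 | 0.84 |
| bound on any reduction, $\Gamma_+/f_0$ | 1.51 | 1.46 | 1.34 | 1.15 | 0.85 |

For Jackson's median, $\langle\psi,w_J\rangle=\sigma\log2$ and $\|w_J\|^2=\pi^2/8+\log^22$. This gives the constant $1.327$, which is $88\%$ of the optimum.

### 4.2 Discussion

We have no closed form for $\Gamma(r)$ when $r>0$. At the tabulated radii, $T_n$ secures more than $98\%$ of it.

For all variants in Ruckdeschel (2010a), the second order correction is positive when $r>0$. The table shows that good tie-breaking reverses this sign at small radii.

The gain has a price: the rules above jump between the endpoints of the median interval, whereas the midpoint is continuous in the data. Also, our expansions do not quantify the remainder at a given $n$.

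## Appendix A: Proofs

### A.1 Outline

We first show that only one-sided contaminations come close to the maximal risk. Under these, $\Delta_n$ is asymptotically exponential and independent of the empirical process. Then (2.1) gives the upper bound. For the lower bound we realize a least favorable prior of a discretized game by contiguous contaminations.

### A.2 Auxiliary results

Let $\theta=0$, and condition on $U$ and $X^{\rm di}$. The sample then consists of $k$ constants $y_1,\dots,y_k$ and $N=n-k$ i.i.d. variables $\xi_i\sim F$. We call $(k,y)$ a *configuration* and write

$$Z_n(\chi)=n^{-1/2}\sum_{i\le N}\big(\chi(\xi_i)-\mathrm E_F\chi\big).$$

**Lemma A.1.** *Let $p\ge1$ and let $n$ be large. The $p$-th absolute moments of $X_{[m:n]}$ and $X_{[m+1:n]}$ are bounded uniformly over configurations with $k\le\varepsilon n$. Those of $Y_n$ and $\Delta_n$ are bounded uniformly over configurations with $k\le(r+1)\sqrt n$.*

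*Proof.* If $X_{[m+1:n]}>t$, then at least $m-k=(N-k)/2$ of the $\xi_i$ exceed $t$. Hoeffding's inequality and a union bound give

$$
P(X_{[m+1:n]}>t)\le\min\Big\{\exp\Big(-2N\big(F(t)-\tfrac12-\tfrac k{2N}\big)_+^2\Big),\ 2^n\big(1-F(t)\big)^{(1/2-\varepsilon)n}\Big\}.\tag{A.1}
$$

By the moment condition, the second bound is at most $t^{-c_1n}$ for $t\ge t_0$, with suitable $c_1>0$ and $t_0>1$. On $[0,t_0]$ we have $F(t)-\frac12\ge c_2t$ with $c_2>0$. The lower tail of $X_{[m:n]}$ is treated in the same way. This proves all claims except the one on $\Delta_n$.

Since $y$ is fixed, $\xi_0':=X_{[m:n]}$ is a stopping time for the empirical process of the $\xi_i$. Given the $\xi_i\le\xi'_0$, the other ones are i.i.d. from $F$ conditioned on $(\xi'_0,\infty)$. Denote them by $\xi_1'<\dots<\xi'_{N'}$, where $m-k\le N'\le m$, and put

$$D_l=n\big(F(\xi_l')-F(\xi'_{l-1})\big).\tag{A.2}$$

Conditionally, the $D_l$ are $n(1-F(\xi_0'))$ times the spacings of $N'$ uniform variables. So $D_1$ has bounded moments. Moreover, $X_{[m+1:n]}\le\xi_1'$.

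By (A.1), outside an event of exponentially small probability, both central order statistics lie in a fixed interval on which $f\ge f_0/2$. There $\Delta_n\le2D_1/f_0$. The exceptional event is handled by the first claim and Cauchy–Schwarz. ∎

By Chernoff's bound, $P(K>(r+1)\sqrt n)\le e^{-c_3\sqrt n}$ for some $c_3>0$. By Lemma A.1, these values of $K$ are negligible in all expectations below.

The next lemma is the second order midpoint expansion of Ruckdeschel (2010a). We need it for each configuration separately, so we include a proof. Let

$$\rho_n(k)=\sigma^2\big(1+k^2/n+k/n+2k^3/n^2\big).$$

The binomial moments give $\mathrm E\rho_n(K)=A_n(r)+O(1/n)$.

**Lemma A.2.** *Uniformly over configurations with $k\le(r+1)\sqrt n$,*
$$\mathrm EY_n^2\le\rho_n(k)-\frac{f_1\,\mathrm EY_n^3}{f_0\sqrt n}+o(n^{-1/2}).$$
*Equality holds if all $y_i>n^{-1/4}$ or all $y_i<-n^{-1/4}$.*

*Proof.* Put $u_i=F(X_{[i:n]})-\frac12$. We have $(F(x)-\frac12)^2/f_0^2=x^2+f_1x^3/f_0+o(|x|^3)$, and the remainder is $O(|x|^3)$ on all of $\mathbb R$. By Lemma A.1,

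$$
\frac n{2f_0^2}\,\mathrm E(u_m^2+u_{m+1}^2)=\mathrm EY_n^2+\frac{f_1\,\mathrm EY_n^3}{f_0\sqrt n}+o(n^{-1/2}).\tag{A.3}
$$

For $0<t<\frac12$, let $B\sim\mathrm{Bin}(N,\frac12+t)$ and $C(x)=P(B\le m-1-x)+P(B\le m-x)$. Let $j$ count the $y_i$ with $F(y_i)\le\frac12+t$, and let $j'\le j$ count those with $F(y_i)<\frac12-t$. Then

$$P(|u_m|>t)+P(|u_{m+1}|>t)=C(j)+C(k-j')\le C(j)+C(k-j).$$

The right side is at most $C(0)+C(k)$. To see this, assume by symmetry that $j\le k/2$. Then

$$C(0)-C(j)=P(m-j\le B\le m-1)+P(m-j+1\le B\le m),$$

and $C(k-j)-C(k)$ is the same expression with $N-B$ in place of $B$. Since $m-j\ge N/2$, and $P(B=l)\ge P(N-B=l)$ for $l\ge N/2$, the bound follows.

So the left side of (A.3) is largest when all $y_i=+\infty$, or equally when all $y_i=-\infty$. In the first case $u_i+\frac12\sim\mathrm{Beta}(i,N+1-i)$, and the left side equals

$$\sigma^2\big(n/N+nk^2/N^2\big)+O(1/n)=\rho_n(k)+O(1/n).$$

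If all $y_i>n^{-1/4}$, moving them to $+\infty$ changes $u_m$ or $u_{m+1}$ with probability at most $e^{-c_4\sqrt n}$, by (A.1). The other side is analogous. ∎

A sequence of configurations is called *one-sided*, with $e=1$, if $\#\{y_i\le u/\sqrt n\}=o(\sqrt n)$ for every $u\in\mathbb R$. It is one-sided with $e=-1$ if $\#\{y_i>u/\sqrt n\}=o(\sqrt n)$ for every $u$.

**Lemma A.3.** *Consider a sequence of configurations with $k/\sqrt n\to r$.*

**(a)** *If $\mathrm EY_n^2\to\sigma^2(1+r^2)$, then some subsequence is one-sided.*

**(b)** *If the sequence is one-sided, then $Y_n=Z_n(\psi)+er\sigma+o_P(1)$. Moreover, $(\Delta_n,Z_n)\to(\Delta,Z)$ in finite-dimensional distributions, where $\Delta$ is exponential with mean $1/f_0$ and independent of $Z$.*

*Proof.* (a) By Helly's theorem, along a subsequence, $\#\{y_i\le u/\sqrt n\}/\sqrt n\to J(u)\in[0,r]$ for all $u$. The central limit theorem gives

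$$P(\sqrt nX_{[m:n]}\le u)\to\Phi\big(u/\sigma-r+2J(u)\big).$$

By Lemma A.1 and dominated convergence,

$$\lim\mathrm EY_n^2=\int_0^\infty2u\Big[\Phi\big(-\tfrac u\sigma+r-2J(u)\big)+\Phi\big(-\tfrac u\sigma-r+2J(-u)\big)\Big]du .$$

The bracket is at most $\Phi(-u/\sigma+a)+\Phi(-u/\sigma-a)$ with $a=r-2J(u)\in[-r,r]$. This is strictly increasing in $|a|$, and $|a|=r$ gives the integral $\sigma^2(1+r^2)$. Hence $J(-u)=J(u)\in\{0,r\}$ for almost all $u>0$. By monotonicity, $J\equiv0$ or $J\equiv r$.

(b) One-sidedness and tightness of $Y_n$ give

$$\#\{\xi_i\le X_{[m:n]}\}=N/2+ek/2+o_P(\sqrt n).$$

By asymptotic equicontinuity of the empirical process, the left side also equals

$$N/2+\sqrt n\big(f_0Y_n+Z_n(1_{(-\infty,0]})\big)+o_P(\sqrt n).$$

Since $Z_n(\psi)=-Z_n(1_{(-\infty,0]})/f_0$, the first claim follows.

Order the $y_i$. For $y_i$ to occupy position $m+1$, exactly $m+1-i$ of the $\xi$'s must lie below it. For fixed $u$, this has probability $O(n^{-1/2})$, uniformly in $|y_i|\le u/\sqrt n$. There are only $o(\sqrt n)$ such $i$. So $X_{[m+1:n]}=\xi_1'$ with probability tending to one, and $\Delta_n=D_1/f_0+o_P(1)$ in the notation of (A.2).

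Fix $L$. For $l\le L$, interchanging the spacings $D_1$ and $D_l$ preserves the law of the ordered $\xi$-sample, leaves $\xi_0'$ unchanged, and moves at most $L$ points. For a vector $\chi$ of bounded functions, it therefore changes $Z_n(\chi)$ by $O(L/\sqrt n)$. Hence, for bounded Lipschitz functions $\phi_1,\phi_2$,

$$\mathrm E\big[\phi_1(Z_n(\chi))\,\phi_2(D_1)\big]=\mathrm E\Big[\phi_1(Z_n(\chi))\,\frac1L\sum_{l\le L}\phi_2(D_l)\Big]+o(1).$$

As $n\to\infty$, $(D_1,\dots,D_L)$ converges in law to independent standard exponentials. Letting $L\to\infty$ afterwards shows that the expectation factorizes in the limit. General $\chi$ follow by approximation in $L_2(F)$. ∎

### A.3 Proof of Theorem 3.1(a)

For $k\le(r+1)\sqrt n$, let

$$d_n(k)=\sqrt n\,\sup_y\big[n\,\mathrm E(S_n^s)^2-\rho_n(k)\big].$$

By (2.1) and Lemmas A.1 and A.2, $d_n$ is uniformly bounded. Since $K/\sqrt n\to r$ in probability, it suffices to show that

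$$\limsup d_n(k_n)\le-g(s,r)/f_0\qquad\text{whenever }k_n/\sqrt n\to r .$$

Pass to a subsequence that realizes the limit superior, and choose $y$ attaining $d_n(k_n)$ up to $o(1)$. Boundedness of $d_n$ and (2.1) force $\mathrm EY_n^2\to\sigma^2(1+r^2)$. By Lemma A.3(a) we may assume one-sidedness.

Let $H_n(x)$ be the average, over $u\in[0,1]$, of the empirical distribution function of $y$ at $x+un^{-1/4}$. Along a further subsequence, $H_n(x)\to H(x)$ for all $x\neq0$, where $H\in\mathcal H$ has the same $e$ as the configurations. For $r=0$ the term involving $H_n$ below is absent, and any $H$ will do.

The function $H_n$ has Lipschitz constant $n^{1/4}$, so

$$\sup_x|H_n(\bar M_n+x)-H_n(x)|=o_P(1).\tag{A.4}$$

Split $\hat F_n$ into its ideal and contaminated parts. Then (A.4), asymptotic equicontinuity and the uniform continuity of $f$ give, uniformly in $x$,

$$V_n(x)=Z_n(1_{(-\infty,x]})+r\big(H_n(x)-F(x)\big)+f(x)Y_n+o_P(1).$$

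By Lemma A.3(b) and the continuous mapping theorem, $(\Delta_n,Y_n,s(V_n))$ converges in law to $(\Delta,Y,s(V))$, with $\Delta$ independent of the rest. Lemma A.1 provides uniform integrability. So (2.1) and Lemma A.2 yield

$$\lim d_n(k_n)\le-\mathrm E\big[Ys(V)+f_1Y^3\big]/f_0\le-g(s,r)/f_0 .$$

For $s=0$, note that $\mathrm EY^3=e\sigma^3r(r^2+3)$. Contamination at the point $e=\pm1$ with $ef_1\le0$ gives equality, by Lemmas A.2 and A.3(b). ∎

### A.4 Proof of Theorem 3.1(b)

Part (a) gives "$\le$". For the converse, let $S_n$ be any sequence of sample medians.

*Step 1: a least favorable prior.* Fix $d\ge2$ and let $x_l=F^{-1}(l/2d)$ for $0<l<2d$, so that $x_d=0$. Let $\mathcal E$ be the space of centered step functions with these cut points. Let $\Lambda_d$ be the projection of $\Lambda$ onto $\mathcal E$. Then $\eta_d:=\|\Lambda-\Lambda_d\|\to0$ as $d\to\infty$.

The functions

$$w_l=1_{(-\infty,x_l]}-F(x_l)+f(x_l)\psi,\qquad l\ne d,$$

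are orthogonal to $\Lambda$. Together with $\psi$ they form a basis of $\mathcal E$.

Put $V^d=(V(x_l))_{l\ne d}$. The law of $(Y,V^d)$ depends on $H$ only through $(H(x_l))_{0<l<2d}$, which ranges over a compact set $\mathcal K$. For continuous $s$, the payoff in (2.3) is continuous on $\mathcal K$.

We use the minimax theorem of Fan (1953): if a function on the product of a compact convex set and a convex set is affine in each argument and continuous in the first, then $\min\sup=\sup\min$. It yields a probability $\pi$ on $\mathcal K$ with

$$\int\mathrm E_H\big[Ys(V^d)+f_1Y^3\big]\,\pi(dH)\le\Gamma(r)\tag{A.5}$$

for all continuous $s$ with $|s|\le1$. By approximation, (A.5) holds for all Borel $s$ with $|s|\le1$.

*Step 2: contiguous contaminations.* For $H\in\mathcal K$, let $h$ be the $F$-density that is constant on the cells and gives them the masses prescribed by $H$. It vanishes on one half-line. Let $Q_n(t,H)$ be the law of the sample when $\theta=t/\sqrt n$ and the $X_i^{\rm di}$ are i.i.d. with $F$-density proportional to $h\,1_{\{|x|>n^{-1/4}\}}$. By (2.1) and the equality case of Lemma A.2,

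$$\sqrt n\big(R_n(S_n,r)-A_n(r)\big)\ge-\mathrm E_{Q_n(t,H)}\big[\Delta_ns_nY_n+f_1Y_n^3/f_0\big]+o(1).\tag{A.6}$$

The contaminating densities are uniformly bounded and, also after the shift, converge to $h$ almost everywhere. Thinning changes $Q_n$ by $o(1)$ in total variation. So differentiability in quadratic mean gives, under $F^n$,

$$\log\frac{dQ_n(t,H)}{dF^n}=Z_n(v)-\tfrac12\|v\|^2+o_P(1),\qquad v=t\Lambda+r(h-1).$$

Here $Z_n$ is formed from all $n$ observations.

*Step 3: passage to the limit.* Choose a subsequence that realizes the limit inferior of the left side of (A.6). Refine it so that, under $F^n$, the triple consisting of $\Delta_n$, $s_n$ and the restriction of $Z_n$ to $\mathcal E+\mathbb R\Lambda$ converges in law to some $(\Delta,s,X)$. By Lemma A.3(b), $\Delta$ is independent of $X$ and has mean $1/f_0$. Hence

$$\bar s(X):=f_0\,\mathrm E[\Delta s\mid X]\in[-1,1].$$

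By Le Cam's third lemma (van der Vaart, 1998, Thm. 6.6), the triple also converges under each $Q_n(t,H)$, and the limit law is multiplied by the density $\exp(X(v)-\|v\|^2/2)$. This leaves the conditional law of $(\Delta,s)$ given $X$ unchanged, and turns $X$ into $Z+\langle\cdot,v\rangle$. So $X$ is determined by

$$\big(X(w_l)\big)_l=V^d,\qquad X(\psi)=Y+t,\qquad \zeta:=X(\Lambda-\Lambda_d)=Z(\Lambda-\Lambda_d)+t\eta_d^2 .$$

By contiguity, $Y_n=Z_n(\psi)-t+o_P(1)$. With Lemma A.1, the right side of (A.6) therefore converges, for every $(t,H)$, to

$$-f_0^{-1}\,\mathrm E_{t,H}\big[Y\bar s(V^d,Y+t,\zeta)+f_1Y^3\big].\tag{A.7}$$

*Step 4: removing the shift.* Average (A.7) over independent $H\sim\pi$ and $t\sim\mathcal N(0,T^2)$. Then $(t,\zeta)$ is independent of $(Y,V^d)$. Given $\zeta$, the variable $t$ is normal with variance $\alpha^{-2}$, where $\alpha^2=T^{-2}+\eta_d^2$.

Shifting this normal density by $Y$ changes it by at most $\alpha|Y|$ in $L_1$. So replacing the argument $Y+t$ by $t$ changes the averaged expectation by at most $\alpha\,\mathrm EY^2$. After this replacement, we integrate out $(t,\zeta)$ and are left with a Borel function of $V^d$, to which (A.5) applies. Thus

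$$\liminf\sqrt n\big(R_n(S_n,r)-A_n(r)\big)\ge-\big(\Gamma(r)+\alpha\sigma^2(1+r^2)\big)/f_0 .$$

Let $T,d\to\infty$. ∎

### A.5 Proof of Theorem 3.1(c), (d) and Corollary 3.3

(c) From (2.2),

$$\mathrm{Cov}(Y,V(x))=\sigma\big(\sigma f(x)-\min\{F(x),1-F(x)\}\big).$$

As $x\downarrow0$, the values at $x$ and $-x$ add up to $x+o(x)$. So the covariance is positive at some $x\ne0$.

Let $W$ be this $V(x)$, scaled to variance one, and let $\kappa=\mathrm{Cov}(Y,W)>0$. The mean $\mu$ of $W$ satisfies $|\mu|\le\mu_0$ for some $\mu_0$ not depending on $H$. Take $s=\mathrm{sign}(W)1_{\{|W|>a\}}$ with $a>\mu_0+r\sigma/\kappa$. Gaussian integration by parts and the bound $\Phi(-z)\le\varphi(z)/z$ give

$$
\begin{aligned}
\mathrm E[Ys]&=\kappa\big[\varphi(a-\mu)+\varphi(a+\mu)\big]+er\sigma\big[\Phi(\mu-a)-\Phi(-\mu-a)\big]\\
&\ge\Big(\kappa-\frac{r\sigma}{a-\mu_0}\Big)\varphi(a)>0 .
\end{aligned}
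$$

This is uniform in $H$, so $g(s,r)>g(0,r)$.

(d) Let $r=0$ and $w=\psi-\Lambda/\mathcal I$, so that $\|w\|^2=\sigma^2-1/\mathcal I$. The process $V$ is independent of $Z(\Lambda)$. Hence

$$\mathrm E[Ys]=\mathrm E[Z(w)s]\le\sqrt{2/\pi}\,\|w\| .$$

Conversely, $w^{(d)}=\psi-\Lambda_d/\|\Lambda_d\|^2$ lies in $\mathcal E$ and is orthogonal to $\Lambda$. It is therefore a combination of the $w_l$, and $s=\mathrm{sign}\,Z(w^{(d)})$ is a rule. Since $w^{(d)}\to w$, these rules approach the bound. ∎

For the corollary, let $S_n$ be equivariant. At the normal, $S_n-\bar X_n$ is independent of $\bar X_n$, so

$$n\,\mathrm E(S_n-\theta)^2=1+n\,\mathrm E(S_n-\bar X_n)^2 .$$

The point closest to $\bar X_n$ minimizes this. As all $S_n^s$ are equivariant, parts (a), (b) and (d) give its expansion. ∎

### A.6 Proof of Proposition 3.4

Let $r=0$ and $\theta=0$. Write $[t_1,t_2]$ for the median interval and put

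$$\Sigma(t)=\sum_{i\ne m,m+1}\chi_J(X_{[i:n]}-t).$$

This function decreases on $[t_1,t_2]$, and Jackson's equation reads $s_n=\tanh(-\Sigma(J_n)/2)$.

Put $\delta_t=\chi_J(\cdot-t)-\chi_J$. Since $f$ is bounded and $F$ has a moment, $\chi_J\in L_2(F)$ and $\|\delta_t\|\to0$ as $t\to0$. Also,

$$\int\delta_t\,dF=-\int_0^t\langle\chi_J(\cdot-u),\Lambda\rangle\,du=-t\langle\chi_J,\Lambda\rangle+o(t).$$

Given $(t_1,t_2)$, the other observations form two independent i.i.d. samples of size $m-1$ from the two truncated laws. Let $t\in\{t_1,t_2\}$, and consider the sum of $\delta_t$ over these observations.

Its conditional variance is $O_P(n\|\delta_t\|^2)=o_P(n)$. Its conditional mean is $n\int\delta_t\,dF+o_P(\sqrt n)$. Indeed, the two normalizing factors $(m-1)/F(t_1)$ and $(m-1)/(1-F(t_2))$ are $n+O_P(\sqrt n)$, and

$$n\int_{t_1}^{t_2}|\delta_t|\,dF\le n\|\delta_t\|\sqrt{F(t_2)-F(t_1)}=o_P(\sqrt n).$$

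Finally, $\max_i|\chi_J(X_i)|=o_P(\sqrt n)$. So at both endpoints, and by monotonicity at $t=J_n$,

$$n^{-1/2}\Sigma(t)=Z_n(\chi_J)-Y_n\langle\chi_J,\Lambda\rangle+o_P(1)=-Z_n(w_J)+o_P(1).$$

Hence $s_n=\mathrm{sign}\,Z_n(w_J)+o_P(1)$. The expansion follows from (2.1) and Lemmas A.1–A.3.

For log-concave $f$ we have $\mathrm E|\Lambda|=1/\sigma$, so

$$\langle\psi,w_J\rangle=\sigma^2\,\mathrm{Cov}_F\big(\log|x|,|\Lambda(x)|\big).$$

This is positive, because $|\Lambda|$ is nondecreasing in $|x|$ and is not constant, $f$ being differentiable at $0$.

For $r>0$, fix $n$ and move the contamination to $+\infty$. Then $J_n\to X_{[m+1:n]}$ on $\{K\ge1\}$, and $\{K=0\}$ is negligible. Fatou's lemma, (2.1) with $s_n=-1$, and Lemmas A.2 and A.3 give the last claim. ∎

### A.7 Proof of Proposition 3.5

Here $f_1=0$. Put $w=\psi-\chi_r$ and $u=\chi_r-\Lambda/\mathcal I$. Both functions are odd, nonzero and orthogonal to $\Lambda$. Also $b\ge\sigma$, because $1=\langle\chi_r,\Lambda\rangle\le b\,\mathrm E|\Lambda|=b/\sigma$.

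*Upper bound.* Let $e=\pm1$ with equal probability, and let $H$ have the $F$-density

$$h_e=2(e\Lambda-c)_+/(r^2c).$$

These are the infinitesimal versions of the least favorable pair of Huber (1968). Put $X=Z+r\langle\cdot,h_e-1\rangle$. Then $Y=X(\psi)$, and every rule is measurable with respect to the $\sigma$-field $\mathcal A$ generated by the $X(\chi)$ with $\chi\perp\Lambda$.

The even part of $h_e$ does not depend on $e$. The odd part of $rh_e$ is $e(\Lambda-c\chi_r/b)/(rc)$, and its product with any $\chi\perp\Lambda$ is $-e\langle\chi,u\rangle/(rb)$. Hence, given $e$,

$$\ell:=-X(u)/(rb)\sim\mathcal N(e\lambda^2,\lambda^2),\qquad\text{and}\qquad\mathrm E[e\mid\mathcal A]=\tanh\ell .$$

On the support of $h_e$ we have $\chi_r=eb$. So, given $e$, $X(\chi_r)$ has mean $erb$ and $X(w)$ has mean $-e\beta$. It follows that $X(\Lambda)/\mathcal I$ has mean $erb(1+\lambda^2)$, and that

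$$\langle w,u\rangle=rb\beta.\tag{A.8}$$

By (A.8), $X(w)=\omega G-\beta\ell/\lambda^2$, with $G$ standard normal and independent of $\ell$. Now $Y=X(w)+X(u)+X(\Lambda)/\mathcal I$, and $Z(\Lambda)$ is independent of $\mathcal A$. Therefore

$$\mathrm E[Y\mid\mathcal A]=\omega G+q(\ell),\qquad\text{so that}\qquad\Gamma(r)\le\mathrm E|\omega G+q(\ell)| .$$

The function $z\mapsto\mathrm E|\omega G+\sqrt z|$ is concave, since its derivative $(2\Phi(\sqrt z/\omega)-1)/(2\sqrt z)$ decreases. As $q$ is odd, $\mathrm Eq(\ell)^2=\gamma^2$. Jensen's inequality gives $\Gamma\le\Gamma_+$.

*Lower bound.* Take $s=\mathrm{sign}\,W$ with

$$W=\int V\,d\chi_r=Y-Z(\chi_r)-r\int\chi_r\,dH,$$

where $H$ is read as a probability on $[-\infty,\infty]$. By symmetry, let $e=1$. Then $W$ has variance $\tau^2$ and a mean $z\in[-\beta,r\sigma]$. By (A.8),

$$\mathrm{Cov}(Y,W)=\langle\psi,w\rangle=\tau^2+rb\beta>0 .$$

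Hence $\mathrm E[Ys]=p(z)$. The derivative $p'$ changes sign once, from $+$ to $-$, so the minimum of $p$ over the interval is at an endpoint. This gives $g(s,r)\ge\Gamma_-(r)$.

The statistic $-n^{-1/2}\sum_i\chi_r(X_i-\bar M_n)$ is $\int V_n\,d\chi_r$ without the averaging over $u$. That averaging was used only for (A.4). After integration against $d\chi_r$, the uniform continuity of $\chi_r$ serves the same purpose. So Section A.3 applies to $T_n$.

*Large radii.* As $r\to\infty$, we have $c\sim1/(\sigma r^2)$. Put $a=(1-|\Lambda|/c)_+$, and use $\Lambda(x)\sim\Lambda'(0)x$ near $0$. This gives

$$\mathrm Ea^2\sim\frac{c}{3\sigma\Lambda'(0)},\qquad\frac1\sigma-\frac1b=\mathrm E\,|\Lambda|a=O(c^2).$$

So $\tau^2\sim1/(3\Lambda'(0)r^2)$ and $\beta=O(r^{-3})$. Expanding $p$ gives

$$p(-\beta)=\sqrt{2/\pi}\,(\tau+\beta^2/\tau)+o(1/r),$$

while $p(r\sigma)\to\infty$.

Next, $\|u\|^2\to\sigma^2-1/\mathcal I>0$, so $\lambda$ has exact order $1/r$. The $L_2$-norm of $(1+\lambda^2)\tanh\ell-\ell$ is $O(\lambda^3)$. Hence $\gamma=O(r^{-2})$ and $\omega\sim\tau$. Both bounds are therefore equivalent to $\sqrt{2/\pi}\,\tau$. ∎

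### A.8 Proof of Theorem 3.6

By Theorem 3.1(a), it suffices to find one rule with $g(s,r)\ge\mathrm{const}/(1+r)$ for all $r$. We estimate the radius from the even part of the data and use it to choose a window for the odd part.

*The statistics.* For $x>0$, put $P_x=2F(x)-1$, $\varrho_x=f(x)/f_0$, $\kappa_x=P_x+\varrho_x-1$, and

$$O_x=V(x)+V(-x),\qquad E_x=V(-x)-V(x).$$

Their centered parts are $Z\big((\varrho_x-1_{\{|\cdot|>x\}})\,\mathrm{sign}\big)$ and $-Z(1_{[-x,x]})$. By parity, the process $E$ is independent of $(Y,O)$. For $e=1$,

$$\mathrm EO_x=r\big(H(x)+\varrho_x-1\big),\qquad\mathrm EE_x=r\big(P_x-H(x)\big),\qquad\mathrm{Cov}(Y,O_x)=\sigma\kappa_x .$$

As $x\downarrow0$, we have $\varrho_x-1=O(x^2)$ and $\kappa_x\sim\mathrm{Var}\,O_x\sim2f_0x$.

*The rule.* Fix $x_0$ with $\kappa_{x_0}>0$ and $P_{x_0}<1$. Put $W=O_{x_0}/\kappa_{x_0}$ and $T=E_{x_0}/\kappa_{x_0}$. We shall choose $\eta>0$ small and then $a_0$ large.

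Let $a$ be the smallest of the numbers $a_02^j$, $j\ge0$, with $a\ge T$. Let $x=\eta/a^2$, and let $W'$ be $O_x$ divided by its standard deviation for this value of $x$. Define

$$s=\begin{cases}\mathrm{sign}\,W&\text{if }|W|>2a,\\ \mathrm{sign}\,W'&\text{otherwise.}\end{cases}$$

This is a rule in the sense of Definition 2.1, and it does not involve $r$.

*Conditioning on $T$.* By symmetry, let $e=1$. Below, $c$ and $C$ are positive constants that depend only on $F$ and $x_0$. With $\mu=\mathrm EW$ we have $|\mu|\le Cr$ and $\mathrm ET=r-\mu$. The event

$$\Omega=\{|T-\mathrm ET|\le(r+a_0)/6\}$$

has probability at least $1-2\exp(-c(r+a_0)^2)$.

Condition on a value of $T$ in $\Omega$. This fixes $a$ and $x$, and does not alter the law of $(Y,O)$. From $\max(a_0,T)\le a\le\max(a_0,2T)$ we get

$$a\le C(r+a_0),\qquad\mu\ge(5r-7a)/6.\tag{A.9}$$

In particular, $P(W<-2a)\le\exp(-ca^2)$. The mean $\mu'$ of $W'$ and its covariances satisfy

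$$-Crx^{3/2}\le\mu'\le Cr/\sqrt x,\qquad\mathrm{Cov}(Y,W')\ge c\sqrt x,\qquad|\mathrm{Cov}(W,W')|\le C\sqrt x .$$

The function $s$ is nondecreasing in $W$ and in $W'$, and both are positively correlated with $Y$. Gaussian integration by parts, dropping the nonnegative term for $W$, gives

$$\mathrm E[Ys]\ge c\sqrt x\,\varphi(\mu')\,P\big(|W|\le2a\mid W'=0\big)+r\sigma\,\mathrm Es .\tag{A.10}$$

Since $s\ge\mathrm{sign}\,W'-2\cdot1_{\{W<-2a\}}$, we also have

$$\mathrm Es\ge2\Phi(\mu')-1-2\exp(-ca^2).\tag{A.11}$$

*Case 1: $P(W>2a)\ge3/4$ or $\mu'\ge1$.* Then $\mathrm Es\ge1/2$, directly or by (A.11). Also $r\ge c\sqrt x$, because $\mu>2a$ or $\mu'\ge1$. So (A.10) gives $\mathrm E[Ys]\ge c\sqrt x$.

*Case 2: neither holds.* Then $\mu\le2a+C\le3a$, so $r\le5a$ by (A.9). For large $a_0$, it follows that $|\mu'|\le1$.

Given $W'=0$, the variable $W$ is normal. Its mean lies in $[-7a/6-1,\,2a+C+1]$, and its variance lies between two positive constants. So the probability in (A.10) is at least $c$. With (A.11) and $a^2x=\eta$,

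$$\mathrm E[Ys]\ge c\sqrt x-Ca^2x^{3/2}-Ca\exp(-ca^2)=(c-C\eta)\frac{\sqrt\eta}{a}-Ca\exp(-ca^2).$$

For $\eta$ small and then $a_0$ large, this is at least $c\sqrt\eta/(2a)$.

*Conclusion.* Outside $\Omega$, the conditional payoff is at least $-\mathrm E|Y|\ge-\sigma(1+r)$. Integrating over $T$ and using (A.9), we obtain, uniformly in $H$,

$$\mathrm E[Ys]\ge\frac{c\sqrt\eta}{r+a_0}-C(1+r)\exp\big(-c(r+a_0)^2\big).$$

For $a_0$ large, the second term is at most half of the first for all $r\ge0$. ∎
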